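\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\softplus}{softplus}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Optimal Width and Sharpness for Learned Monotone Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone constraint can be passed to a global solver through its \emph{radial inverse}, which gives the scaling that moves a point onto the constraint boundary.
Rashwan, Briggs, Budd and Kreusser introduced HM-RI networks to learn this map, and proved that they approximate every continuous radial inverse once the number of channels $C$ and the sharpness $p$ are large enough.
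We determine how large both must be.
In dimension $n$, on inputs whose coordinates differ by a factor of at most $e^L$, the minimax relative error is, up to absolute constants,
\[
L\,C^{-1/(n-1)}+\frac{n-1}{p}\log\Big(1+\frac{pL}{n-1}\Big).
\]
The upper bound needs no modulus of continuity, and the lower bound holds for subnetworks of any depth and width.
The least sharpness that achieves error $\eps$ is $\big((n-1)\log(L/\eps)+O_n(1)\big)/(2\eps)$.
Finally, we show that this logarithm comes from the position of the gates.
Moving them to the input of the network keeps every structural guarantee and reduces the sharpness to $O(n\eps^{-1}\log\log(1/\eps))$, which is optimal in $\eps$ up to the double logarithm.
\end{abstract}

\section{Introduction}

Optimisation problems with increasing objectives and constraints can be solved to global optimality without convexity, by the Polyblock Outer Approximation (POA) algorithm \citep{tuy,refined}.
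When a constraint is known only from data, \citet{rashwan} propose to learn its radial inverse, from which POA obtains a projection in one evaluation.
Their Homogeneous--Monotone Radial Inverse (HM-RI) networks build on monotone min--max networks \citep{sill,daniels} and their smooth versions \citep{igel}, and are valid radial inverses for all parameter values.

Their main approximation result is a universality theorem \citep[Proposition~4]{rashwan}: on a compact interval of thresholds, any finite continuous radial inverse can be approximated to within $\eps\|x\|_1$.
The proof picks an $n$-dimensional grid from the modulus of continuity of the target, and then increases the sharpness until smoothing is negligible.
The theorem gives no rate, and does not say whether larger subnetworks could make up for few channels or low sharpness.
Sharpness matters in practice because smoothing is what supplies gradients to inactive units.

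Some of the ingredients for an upper bound are known.
In logarithmic coordinates an increasing homogeneous function is \emph{topical}, so it has a min--max representation \citep{rubinov} that can be truncated to a finite net \citep[Proposition~4.4]{akian}.
\citet{balazs} gives rates for max--min--affine approximation of Lipschitz functions.
Smoothing an extremum of $C$ terms costs at most $(\log C)/p$, an estimate that underlies the universality of log-sum-exp networks \citep{calafiore}.
Lower bounds are known for max-plus approximation with a prescribed family of basis functions \citep{gaubert}, and for convex smoothings of a maximum of independent variables \citep{samakhoana}.
Neither applies to HM-RI, whose features are trainable and might be chosen to cancel the smoothing error.
We show that monotonicity prevents this cancellation, and we find what it costs.

\subsection{Contributions}

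\begin{itemize}
\item We determine the minimax error of HM-RI for all $n$, $C$, $p$ and $L$ up to absolute constants, and the least sufficient sharpness up to an additive $O_n(1/\eps)$ (Theorem~\ref{thm:main}).

\item We prove a lower bound that depends only on the outer mean of the model (Proposition~\ref{prop:obstruction}). It allows arbitrary monotone functions in place of both subnetworks.

\item We recover the universality theorem of \citet{rashwan} with explicit $C$ and $p$, and find the optimal order of $C$ and the leading constant of $p$ in their error measure for Lipschitz targets (Proposition~\ref{prop:additive}). We also treat discontinuous and infinite targets (Proposition~\ref{prop:discontinuous}).

\item We introduce \emph{input-gated} networks, made from the same layers, for which the factor $\log(1/\eps)$ in the sharpness drops to $\log\log(1/\eps)$ (Theorem~\ref{thm:gated}).
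\end{itemize}

\section{Preliminaries}

\subsection{Radial inverses}

\paragraph{Notation.}
Fix $n\ge2$, put $d:=n-1$, and fix an interval of thresholds $Y=[y_0,y_1]$ with $y_0<y_1$.
Write $[n]=\{1,\dots,n\}$ and $\R_+=[0,\infty)$.
The all-ones vector is $\one$ and the unit vectors are $e_j$.
Inequalities, quotients, powers, exponentials and rounding act on vectors coordinatewise.
The largest and smallest entries of $s$ are $\max s$ and $\min s$, and $\osc s:=\max s-\min s$.
We write $\|x\|_p=(\sum_i|x_i|^p)^{1/p}$ for every $p>0$.
The words increasing and decreasing are meant in the weak sense.

\paragraph{Targets.}
The radial inverse of an increasing $g:\R_+^n\to[-\infty,\infty]$ is $\rho_g(x,y)=\inf\{r>0:g(x/r)\le y\}$.
By \citet[Propositions~1 and~3]{rashwan}, a map $\rho:\R_+^n\times\R\to[0,\infty]$ is a radial inverse if and only if it is (i) positively homogeneous of degree one in $x$, (ii) increasing in $x$ and decreasing in $y$, and (iii) right-continuous in $y$.
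Let $\mathcal R$ be the set of radial inverses such that $\rho(x,\cdot)$ is finite, positive and continuous on $Y$ for every $x\in(0,\infty)^n$.

\paragraph{Error measure.}
For $L>0$, the box $[e^{-L},1]^n$ generates the cone
\[
X_L:=\{x\in(0,\infty)^n:\max x\le e^L\min x\}.
\]
The synthetic experiments of \citet{rashwan} have $L=\log10$.
We measure the relative error
\[
\err(\phi,\rho):=\sup_{x\in X_L,\;y\in Y}|\log\phi(x,y)-\log\rho(x,y)|.
\]
Thus $\err(\phi,\rho)\le\eps$ means that the learned projection $x/\phi(x,y)$ is within a factor $e^{\pm\eps}$ of the exact projection $x/\rho(x,y)$, on every ray of the cone and at every threshold.

\subsection{HM-RI networks}

For $r\ne0$, let $M_r(z)=(J^{-1}\sum_{j\in[J]}z_j^r)^{1/r}$, extended continuously to $\R_+^J$, and let $\operatorname{LSE}_r(z)=\log M_r(e^z)$.
Each output of a \emph{bias-free layer} of sharpness $p>0$ is formed from groups of linear units with non-negative weights, by applying $M_p$ within groups and $M_{-p}$ across groups.
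A \emph{biased layer} uses affine units with non-negative weights, and $\operatorname{LSE}_{\pm p}$ in place of $M_{\pm p}$.
An HM-RI model with $C$ \emph{channels} and sharpness $p$ is
\begin{equation}\label{eq:hmri}
\phi(x,y)=M_{-p}\big(a_1(y)\psi_1(x),\dots,a_C(y)\psi_C(x)\big),
\qquad a_c(y)=\softplus(-\chi_c(y)),
\end{equation}
where $\psi$ is a stack of bias-free layers, $\chi$ is a stack of biased layers, and $\softplus(t)=\log(1+e^t)$.
We call the $\psi_c$ \emph{features} and the $a_c$ \emph{gates}.
The quantity we study is
\[
E(C,p):=\sup_{\rho\in\mathcal R}\;\inf_\phi\;\err(\phi,\rho),
\]
where $\phi$ ranges over HM-RI models of sharpness $p$ with at most $C$ channels.
The sizes of the two stacks are unrestricted.

\section{Optimal approximation by HM-RI networks}

\subsection{The minimax error}

\begin{theorem}[Optimal approximation]\label{thm:main}
Let $n\ge2$, $d=n-1$, $C\ge1$ and $L,p>0$.
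\begin{enumerate}[label=(\alph*)]
\item \textbf{(Joint rate)} We have $\Gamma/14\le E(C,p)\le5\Gamma$, where
\[
\Gamma:=\max\Big\{L\,C^{-1/d},\ \frac dp\log\Big(1+\frac{pL}{d}\Big)\Big\}.
\]
\item \textbf{(Exact cost of smoothing)} There is a constant $c_n$, depending only on $n$, such that if $R:=pL\ge e$ and $C\ge c_nR^d$, then
\begin{equation}\label{eq:second}
\Big|\,2p\,E(C,p)-d\log\frac{R}{\log R}\,\Big|\le c_n .
\end{equation}
Consequently, as $\eps/L\to0$,
\begin{equation}\label{eq:pstar}
\inf\{p:E(C,p)\le\eps\text{ for some }C\}=\frac{d\log(L/\eps)+O_n(1)}{2\eps}.
\end{equation}
\end{enumerate}
\end{theorem}

In particular, $C$ and $p$ can be chosen without knowing the target.
The upper bounds use a single layer of features and two layers of gates, and only the width of the gate stack depends on $\rho$.

The upper bound in (a) is the construction of \citet{rashwan} on a logarithmic grid of directions, as in \citet{akian}.
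That estimate misses the term $-d\log\log R$ in \eqref{eq:second}.
To obtain it, we detect flat faces of the sublevel sets and thin the grid along each face, keeping full resolution across it.
This can be done for all thresholds at once because flat faces of nested normal sets cannot cross.
The proofs are in Appendices~\ref{app:rate} and~\ref{app:second}.

\subsection{An obstruction for gated minima}

All our lower bounds for HM-RI follow from one statement about finitely many inputs.
It describes a feasible set that acquires points $v_1,v_2,\dots$ one at a time, each of which then stays on its boundary.

\begin{prop}[Accumulation of channels]\label{prop:obstruction}
Let $\phi=M_{-p}(a_1\psi_1,\dots,a_C\psi_C)$, where the $a_c(y)$ are any positive decreasing functions and the $\psi_c(x)$ are any non-negative increasing functions.
Let $K\ge2$, let $t_1<\dots<t_K$, and let $v_1,\dots,v_K\in\R_+^n$ satisfy $v_1\le v_k$ for all $k$.
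Suppose that, for some $\eps\ge0$ and $\delta>0$,
\begin{equation}\label{eq:tests}
\phi(v_k,t_k)\le e^{\eps},\quad\phi(v_k,t_K)\ge e^{-\eps}\quad(k\ge1),
\qquad\phi(v_k,t_{k-1})\ge e^{\delta-\eps}\quad(k\ge2).
\end{equation}
Then
\begin{align}
e^{-2p\eps}&\le K^{-1}+(1-K^{-1})e^{-p\delta},\label{eq:lb1}\\
\eps&\ge\tfrac15\min\{\delta,\ p^{-1}\log K\},\label{eq:lb2}\\
\eps&\ge\delta/14\quad\text{if }C<K.\label{eq:lb3}
\end{align}
\end{prop}

Admitting $v_k$ forces an increase in $\phi^{-p}$ at $v_k$, and hence at least the same increase at $v_1$, where the target does not change.
Adding these increases gives \eqref{eq:lb1}.
The bound \eqref{eq:lb3} is a smoothed form of a fooling-set argument \citep{kushilevitz}.
The proof is in Appendix~\ref{app:obstruction}.

The hard targets are gauges of growing polyblocks.
For $n=2$ and $Y=[0,L]$, the single target $\max\{x_1,e^{-y}x_2\}$, whose feasible set is the box $[0,1]\times[0,e^y]$, gives all the lower bounds of Theorem~\ref{thm:main}.
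The effect is visible at moderate sharpness.
For $n=4$, $L=\log10$ and $p=32$, the target in Appendix~\ref{app:rate} with $K=11^3$ and $\delta=L/10$ gives $E(C,p)>0.10$ for every $C$, by \eqref{eq:lb1}.

\subsection{Additive error and discontinuous targets}

We now turn to the error measure of \citet{rashwan}, which covers the whole orthant:
\begin{equation}\label{eq:additive}
|\phi(x,y)-\rho(x,y)|\le\eps\|x\|_1\qquad(x\in\R_+^n,\ y\in Y).
\end{equation}

\begin{prop}[Additive error]\label{prop:additive}
Consider radial inverses that are finite and continuous on $\R_+^n\times Y$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\rho(x,y)\le B\|x\|_1$ for $y\in Y$.
Let $\omega(h)$ be the supremum of $|\rho(x,y)-\rho(x',y)|$ over $y\in Y$ and $x,x'\in[0,1]^n$ with $\|x-x'\|_\infty\le h$.
For an integer $N\ge1$ and $p>0$, put $r=\log(n^2N^d)/(2p)$.
If
\[
\eps>(e^r-1)B+e^r\omega(1/N),
\]
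then an HM-RI model of sharpness $p$ with at most $nN^d$ channels satisfies \eqref{eq:additive}.
\item Call $(C,p)$ sufficient if such models, with sharpness $p$ and at most $C$ channels, achieve \eqref{eq:additive} for every target that is $1$-Lipschitz in $x$ for $\|\cdot\|_1$.
For fixed $n$ and $\eps\to0$, the least $C$ in a sufficient pair is $\Theta(\eps^{-d})$, and the infimum of $p$ over sufficient pairs is $(d+o(1))\log(1/\eps)/(2\eps)$.
\end{enumerate}
\end{prop}

Taking $N$ and then $p$ large in (a) gives their Proposition~4.
That result excludes piecewise-constant constraints, whose radial inverses jump in $y$.
A continuous model cannot follow a jump uniformly, but an arbitrarily small shift of the threshold is enough.

\begin{prop}[Arbitrary radial inverses]\label{prop:discontinuous}
Let $\rho$ be any radial inverse, let $0<\eta<1$, and let $\rho^\eta$ be $\rho$ clipped to the interval $[\eta\|x\|_1,\|x\|_1/\eta]$.
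If $\eps>E(C,p)$, then an HM-RI model of sharpness $p$ with at most $C$ channels satisfies
\[
e^{-\eps}\rho^\eta(x,y+\eta)\le\phi(x,y)\le e^{\eps}\rho^\eta(x,y)\qquad(x\in X_L,\ y\in Y).
\]
\end{prop}

Neither $C$ nor $p$ depends on $\eta$.
Both propositions are proved in Appendix~\ref{app:additive}.

\section{Input-gated networks}

Proposition~\ref{prop:obstruction} uses the fact that only one mean follows the gates.
This suggests applying the gates first.
An \emph{input-gated} model is a map
\begin{equation}\label{eq:gated}
\phi(x,y)=\psi\big(a_1(y)x_{i_1},\dots,a_G(y)x_{i_G}\big),
\end{equation}
where $i_1,\dots,i_G\in[n]$, the gates are as in \eqref{eq:hmri}, and $\psi$ is a stack of bias-free layers with one output.
\citet{rashwan} rescale inputs in a similar way to condition on instance parameters, though not on the threshold.
Every model \eqref{eq:gated} has properties (i)--(iii), so it is a radial inverse and can replace HM-RI inside POA.

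\begin{theorem}[Lower sharpness through input gating]\label{thm:gated}
Let $\eps>0$.
\begin{enumerate}[label=(\alph*)]
\item For $\rho\in\mathcal R$, put
\[
W:=\log\frac{\rho(\one,y_0)}{\rho(\one,y_1)},\qquad
m:=\Big\lceil\log_2\Big(5+\frac{4(2L+W)}{\eps}\Big)\Big\rceil .
\]
For every $p\ge4n\eps^{-1}\log(m+1)$ there is an input-gated model of sharpness $p$ with $\err(\phi,\rho)\le\eps$.
Its stack $\psi$ has at most $2nm+1$ layers, with two groups of two units per output, and each $\chi_c$ is affine.
\item If an input-gated model of any size has $\err(\phi,\rho)\le\eps$ for $\rho(x,y)=\max x$, then
\[
\max\{p,1\}\ge\frac1{2\eps}\log\frac{2}{1+e^{-L}} .
\]
\end{enumerate}
\end{theorem}

The targets behind the lower bounds of Theorem~\ref{thm:main} all have $W=0$.
On the class of targets with $W=0$, HM-RI therefore needs sharpness of order $\eps^{-1}\log(1/\eps)$, while input-gated models need at most order $\eps^{-1}\log\log(1/\eps)$.

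The proof (Appendix~\ref{app:gated}) follows the correspondence of \citet{kw} between monotone formulas and protocols, applied to the protocol that compares a feasible and an infeasible point bit by bit.
After taking $p$-th powers, the smoothed formula obeys the series and parallel laws of electrical networks, which \citet{jeffery} use to study Boolean formulas.
Its error is controlled by the number of leaves consistent with a single input, and this number is only polylogarithmic in $1/\eps$.

\section{Conclusion}

We have replaced the universality theorem for HM-RI networks by matching upper and lower bounds in the number of channels and the sharpness, and identified the exact leading terms of the smoothing error.
No enlargement of the subnetworks improves these rates, but moving the gates to the input reduces the sharpness needed.
It remains open whether the double logarithm in Theorem~\ref{thm:gated} is necessary.
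Our results concern what the networks can represent. We have not studied how easily the input-gated models can be trained.

\appendix

\section{Proofs}

\subsection{Models built from a grid}\label{app:grid}

We first show that smoothing the gates costs nothing, even at fixed sharpness.
We use throughout that a positive multiple of an HM-RI model is again such a model, since the weights of $\psi$ can be rescaled.

\begin{lemma}\label{lem:realise}
Let $v_1,\dots,v_C\in(0,\infty)^n$, and let $h_1,\dots,h_C:Y\to(0,\infty)$ be continuous and decreasing.
For all $p,\zeta>0$, an HM-RI model with $C$ channels and sharpness $p$ is within a factor $e^{\pm\zeta}$ of
\begin{equation}\label{eq:ideal}
\Big(\sum\nolimits_{c}h_c(y)^{-p}\,\|x/v_c\|_p^{-p}\Big)^{-1/p}
\end{equation}
for all $x\in\R_+^n\setminus\{0\}$ and $y\in Y$.
\end{lemma}

\begin{proof}
Take $\psi_c(x)=M_p(x/v_c)$.
The gates $(n/C)^{1/p}h_c$ would then give \eqref{eq:ideal} exactly.
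Since $\log\softplus$ is $1$-Lipschitz, it suffices to approximate each continuous increasing function $\chi_c^*=-\softplus^{-1}((n/C)^{1/p}h_c)$ to within $\zeta$ on $Y$.

Choose $y_0=t_0<\dots<t_J=y_1$ so that each $\chi^*_c$ grows by at most $\zeta/2$ on each subinterval.
For a large slope $S$ and $y\in[t_{k-1},t_k]$, the value
\[
\min_{j\in[J]}\max\{\chi^*_c(t_j),\ \chi^*_c(t_j)+S(y-t_j)\}
\]
lies in $[\chi^*_c(t_{k-1}),\chi^*_c(t_k)]$.
Indeed, group $k$ equals $\chi^*_c(t_k)$, groups $j\ge k-1$ are at least $\chi^*_c(t_{k-1})$, and the others are large.
Multiply all units by $\lambda$, replace the extrema by $\operatorname{LSE}_{\pm p}$, and divide by $\lambda$ in a second layer with one unit per output.
This changes the value by at most $\log(2J)/(\lambda p)$, which is below $\zeta/2$ for large $\lambda$.
\end{proof}

\begin{lemma}\label{lem:grid}
For $\rho\in\mathcal R$ and a finite non-empty $V\subset(0,\infty)^n$, put $\mu_V(x,y)=\min_{v\in V}\rho(v,y)\|x/v\|_\infty$.
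On $\R^n_+\times Y$ we have $\mu_V\ge\rho$, and $\mu_V(x,y)\le\rho(v,y)$ whenever $x\le v\in V$.
For every $r>\log(n|V|)/(2p)$, an HM-RI model with $|V|$ channels and sharpness $p$ is within a factor $e^{\pm r}$ of $\mu_V$.
\end{lemma}

\begin{proof}
The first inequality follows from $x\le\|x/v\|_\infty v$, and the second is immediate.
With $h_v=\rho(v,\cdot)$, the function \eqref{eq:ideal} lies between $|V|^{-1/p}\mu_V$ and $n^{1/p}\mu_V$.
Apply Lemma~\ref{lem:realise} and multiply by $(|V|/n)^{1/(2p)}$.
\end{proof}

\subsection{Proof of the obstruction}\label{app:obstruction}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
Since $\phi(v_k,t_K)>0$, every $\psi_c(v_k)$ is positive.
Put $A_c(k)=a_c(t_k)^{-p}/C$ and $A_c(0)=0$, so that $A_c$ is increasing.
For $x\in\{v_1,\dots,v_K\}$, define
\[
\Phi_k(x)=\sum\nolimits_cA_c(k)\,\psi_c(x)^{-p}.
\]
Then $\Phi_0=0$, and $\Phi_k(x)=\phi(x,t_k)^{-p}$ for $k\ge1$.

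\emph{Accumulation.}
The difference $\Phi_k-\Phi_{k-1}$ is a non-negative combination of the decreasing functions $\psi_c^{-p}$.
Since $v_1\le v_k$, \eqref{eq:tests} gives
\[
e^{p\eps}\ge\Phi_K(v_1)\ge\sum_{k=1}^K\big(\Phi_k(v_k)-\Phi_{k-1}(v_k)\big)\ge Ke^{-p\eps}-(K-1)e^{p\eps-p\delta}.
\]
Dividing by $Ke^{p\eps}$ proves \eqref{eq:lb1}.

The function $\gamma(z)=-\log(K^{-1}+(1-K^{-1})e^{-z})$ is increasing and concave, with $\gamma(0)=0$.
Also $\gamma(\log K)=\log(K^2/(2K-1))\ge\frac25\log K$, because $K^{8/5}\ge2K-1$ for $K\ge2$.
Hence $2p\eps\ge\gamma(p\delta)\ge\frac25\min\{p\delta,\log K\}$, which is \eqref{eq:lb2}.

\emph{Counting channels.}
Put $\theta=e^{-p\delta/2}$.
Say that channel $c$ switches at $k\in[K]$ if $A_c(k-1)<\theta A_c(K)\le A_c(k)$.
Each channel switches exactly once, so if $C<K$ there is a $k$ at which none does.
For this $k$, every $c$ satisfies either $A_c(k)<\theta A_c(K)$ or $A_c(k)\le A_c(K)\le A_c(k-1)/\theta$.
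Therefore
\[
e^{-p\eps}\le\Phi_k(v_k)\le\theta\,\Phi_K(v_k)+\theta^{-1}\Phi_{k-1}(v_k)\le2\theta e^{p\eps},
\]
that is, $\delta\le4\eps+2p^{-1}\log2$.
By \eqref{eq:lb2}, either $\delta\le5\eps$ or $p^{-1}\log2\le5\eps$.
In both cases $\delta\le14\eps$.
\end{proof}

\subsection{Proof of the joint rate}\label{app:rate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Write $t=pL/d$.

\emph{Upper bound.}
If $t<1$, Lemma~\ref{lem:realise} approximates $\rho(\one,y)M_p(x)$ with one channel.
Both $M_p(x)$ and $\rho(x,y)/\rho(\one,y)$ lie in $[\min x,\max x]$.
Thus $E(C,p)\le L=dt/p\le2(d/p)\log(1+t)$.

Suppose $t\ge1$.
For an integer $N\ge1$, let
\[
V=\{e^{Lk/N}:k\in[N]^n,\ \max k=N\}.
\]
Then $|V|\le nN^d\le(2N)^d$, and $|V|=1$ if $N=1$.
Any $x\in X_L$ with $\max x=e^L$ has a point $v\in V$ with $x\le v\le e^{L/N}x$.
By Lemma~\ref{lem:grid} and homogeneity, $\rho\le\mu_V\le e^{L/N}\rho$ on $X_L\times Y$.
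Multiplying the model of that lemma by $e^{-L/(2N)}$ shows that
\[
E(C,p)\le\frac{L}{2N}+\frac{d\log(4N)}{2p}\qquad\text{if }|V|\le C.
\]
Take $z=\min\{C^{1/d}/2,t\}$ and $N=\max\{1,\lfloor z\rfloor\}$.
Then $|V|\le C$ and $z/2\le N\le t$, so
\[
E(C,p)\le2LC^{-1/d}+\frac dp\Big(1+\frac12\log(4t)\Big)\le2LC^{-1/d}+\frac{3d}{p}\log(1+t)\le5\Gamma.
\]

\emph{A growing polyblock.}
Let $N\ge2$, $K=N^d$ and $\delta=L/(N-1)$.
List the points $(1,e^{\delta\nu})\in X_L$, with $\nu\in\{0,\dots,N-1\}^d$, as $v_1,\dots,v_K$ in order of increasing $\sum_i\nu_i$.
Then $v_1=\one\le v_k$.
Define
\[
\rho_k(x)=\min_{j\le k}\|x/v_j\|_\infty .
\]
All first coordinates equal $1$, so $\rho_l(v_k)=1$ for $l\ge k$.
If $j<k$, then $v_k\not\le v_j$, so some coordinate of $v_k/v_j$ is at least $e^\delta$.
Hence $\rho_{k-1}(v_k)\ge e^\delta$.

Choose $t_1<\dots<t_K$ in $Y$ and set $\rho(\cdot,t_k)=\rho_k$.
Interpolate linearly in $y$, and keep $\rho$ constant in $y$ outside $[t_1,t_K]$.
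Then $\rho\in\mathcal R$, and any model with $\err(\phi,\rho)\le\eps$ satisfies \eqref{eq:tests}.
Letting $\eps$ decrease to $E(C,p)$, we conclude that
\begin{equation}\label{eq:apply}
\text{\eqref{eq:lb1}--\eqref{eq:lb3} hold with }\eps=E(C,p),\ K=N^d,\ \delta=L/(N-1),\text{ for every }N\ge2.
\end{equation}

\emph{Lower bound.}
With $N=\lfloor C^{1/d}\rfloor+1$ we have $K>C$, and \eqref{eq:lb3} gives $E(C,p)\ge LC^{-1/d}/14$.
With $N=\lceil\sqrt t\,\rceil+1$ we have
\[
\log K\ge d\log(1+\sqrt t)\ge\tfrac d2\log(1+t),\qquad
p\delta\ge d\min\{t,\sqrt t/2\}\ge\tfrac d2\log(1+t),
\]
using $\log(1+t)\le\min\{t,\sqrt t\}$.
Now \eqref{eq:lb2} gives $E(C,p)\ge d\log(1+t)/(10p)$.
\end{proof}

\subsection{Proof of the exact cost of smoothing}\label{app:second}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Implied constants depend only on $n$.

\emph{Lower bound.}
If $R\ge d\log R$, take $N=1+\lfloor R/(d\log R)\rfloor$ in \eqref{eq:apply}.
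Then $K\ge(R/(d\log R))^d$ and $e^{-p\delta}\le R^{-d}$, so \eqref{eq:lb1} gives
\[
e^{-2pE(C,p)}\le2\Big(\frac{d\log R}{R}\Big)^d.
\]
If $R<d\log R$, this inequality is trivial.
It gives the lower half of \eqref{eq:second} for every $C$.

\emph{Lattice coordinates.}
For the upper half, fix $\rho\in\mathcal R$ and write $x=e^{s/p}$, so that $x\in X_L$ means $\osc s\le R$.
Put $f(s,y)=p\log\rho(e^{s/p},y)$.
This function is increasing in $s$, continuous and decreasing in $y$, and satisfies $f(s+\tau\one,y)=f(s,y)+\tau$.
The sets
\[
D_y=\{a\in\Z^n:f(a,y)\le0\}
\]
are downward closed and grow with $y$.
Let
\[
Z=\{a\in D_{y_1}:\osc a\le R+1,\ f(a,y_0)\ge-2\}.
\]
This set is finite, since $\min s\le f(s,y)-f(0,y)\le\max s$.

\emph{Flat points.}
Put $\ell=\lceil\frac12\log R\rceil$, $\Lambda=2\ell$ and $\sigma_j=\one-2e_j$.
Call $a\in Z$ \emph{$j$-flat} if, for some $y\in Y$,
\[
a+\Lambda\sigma_j\in D_y\quad\text{and}\quad a-\Lambda\sigma_j\notin D_y .
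\]
A point is $j$-flat for at most one $j$.
To see this, suppose it is $i$-flat at level $y$ and $j$-flat at level $y'\ge y$, with $i\ne j$.
Since $\sigma_i+\sigma_j\ge0$, we get $a-\Lambda\sigma_j\le a+\Lambda\sigma_i\in D_y\subseteq D_{y'}$, a contradiction.

If $a$ is $j$-flat, define $w(a)$ by keeping $a_j$ and rounding every other coordinate up to a multiple of $\ell$.
If $a$ is not flat for any $j$, put $w(a)=a$.
In both cases $a\le w(a)\le a+\ell\one$.
Let $U_y$ be the set $w(Z\cap D_y)$.

\emph{A counting estimate.}
We claim that, for every $y\in Y$ and $b\in\Z^n\setminus D_y$,
\begin{equation}\label{eq:count}
\sum_{w\in U_y}e^{\min(w-b)}=O\big((R/\log R)^d\big).
\end{equation}
For $a\in Z\cap D_y$, put $k(a)=\max(b-a)$, and let $j(a)$ be an index attaining this maximum.
We have $k(a)\ge1$ because $a\not\ge b$.
The term of $w(a)$ is at most $e^{\ell-k(a)}$.
Every $a$ belongs to one of the following three classes.

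\begin{enumerate}[label=(\arabic*)]
\item \emph{$k(a)>\Lambda$.}
Given $j=j(a)$ and $k=k(a)$, the coordinate $a_j$ is fixed and the others are within $R+1$ of it.
There are thus $O(R^d)$ points for each $k$.
Their total contribution is $O(R^de^{\ell-\Lambda})=O(R^{d-1/2})$.

\item \emph{$a$ is $j(a)$-flat.}
Given $j$ and $k$, the point $w=w(a)$ has $w_j=b_j-k$, so its term is at most $e^{-k}$.
Its other coordinates are multiples of $\ell$ within $R+1+\ell$ of $w_j$.
There are $O((R/\ell)^d)$ distinct such $w$.
Summing over $j$ and $k$ gives $O((R/\ell)^d)$.

\item \emph{$k(a)\le\Lambda$ and $a$ is not $j(a)$-flat.}
Fix $j=j(a)$.
Then $a\ge b-\Lambda\one$, and $a_j$ takes at most $\Lambda$ values.

Suppose first that $a-\Lambda\sigma_j\in D_y$.
This point does not dominate $b$, although its $j$-th coordinate is $a_j+\Lambda\ge b_j$.
Hence $b_i-\Lambda\le a_i<b_i+\Lambda$ for some $i\ne j$.
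This leaves $O(\Lambda^2R^{d-1})$ points.

Otherwise $a+\Lambda\sigma_j\notin D_y$, because $a$ is not $j$-flat.
Then $a+\Lambda(\one-e_j)\notin D_y$, while $a\in D_y$.
As $D_y$ is downward closed, each lattice line in the direction $\one-e_j$ contains at most $\Lambda$ such points.
The line through $a$ is determined by $a_j$ and the differences between the other $d$ coordinates, so $O(\Lambda R^{d-1})$ lines occur.
This again leaves $O(\Lambda^2R^{d-1})$ points.

Each term is at most $e^\ell\le e\sqrt R$, so this class contributes $O(R^{d-1/2}\log^2R)$.
\end{enumerate}
All three contributions are $O((R/\log R)^d)$, which proves \eqref{eq:count}.

\emph{The model.}
For $w\in w(Z)$, let $\lambda_w(y)$ be the maximum of $-f(a,y)$ over $a\in Z$ with $w(a)=w$, clipped to $[0,1]$.
This function is continuous and increasing, and vanishes unless $w\in U_y$.
For a small $\zeta>0$, put
\[
\Phi(s,y)=\sum_{w\in w(Z)}\frac{\lambda_w(y)+\zeta}{\sum_ie^{s_i-w_i}} .
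\]
The denominator equals $\|x/e^{w/p}\|_p^p$, so $\Phi^{-1/p}$ has the form \eqref{eq:ideal}.
Points $w$ that differ by a multiple of $\one$ have proportional denominators, and their terms merge into one.
Since $\osc w\le R+1+\ell$, only $O(R^d)$ terms remain.

By homogeneity, it suffices to compare $\Phi^{-1/p}$ with $\rho$ at pairs $(s,y)$ with $\osc s\le R$ and $f(s,y)=0$.
These pairs form a bounded set, so we may choose $\zeta$ to contribute at most $1$ to $\Phi$ at all of them.
The point $a=\lfloor s\rfloor-\one$ has $-2\le f(a,y)\le-1$ and $\osc a\le R+1$.
It therefore lies in $Z$, with $\lambda_{w(a)}(y)=1$ and $w(a)\ge s-2\cdot\one$.
The point $b=\lceil s\rceil+\one$ has $f(b,y)\ge1$ and $b\le s+2\cdot\one$.
By \eqref{eq:count},
\[
\frac1{ne^2}\le\Phi(s,y)\le1+e^2\sum_{w\in U_y}e^{\min(w-b)}=O\big((R/\log R)^d\big).
\]
Thus $\log(\Phi^{-1/p}/\rho)$ takes values in an interval of length $p^{-1}(d\log(R/\log R)+O(1))$.
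Multiplying by a constant centres this interval at zero.
Lemma~\ref{lem:realise} then gives the upper half of \eqref{eq:second}.

\emph{The least sharpness.}
Put $u=L/\eps$ and $H(R)=d\log(R/\log R)$.
Let $R_\pm=\frac u2(d\log u\pm c')$, where $c'=c_n+d|\log(d/2)|+1$.
As $u\to\infty$, we have $H(R_\pm)=d\log u+d\log(d/2)+o(1)$, so eventually
\[
\frac{H(R_+)+c_n}{2R_+}<\frac1u<\frac{H(R_-)-c_n}{2R_-}.
\]
By \eqref{eq:second}, the sharpness $R_+/L$ achieves error $\eps$.
Conversely, by part (a), $E(C,p)\le\eps$ forces $R\to\infty$ as $u\to\infty$.
For large $R$, the lower bound $(H(R)-c_n)/(2R)$ on $E(C,p)/L$ is decreasing, so $R>R_-$.
This proves \eqref{eq:pstar}.
\end{proof}

\subsection{Proofs for additive error and discontinuous targets}\label{app:additive}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
\emph{Part (a).}
The inequality for $\eps$ is strict, so we may add a small multiple of $\|x\|_1$ to $\rho$ and assume $\rho\in\mathcal R$.
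Take $V=\{k/N:k\in[N]^n,\ \max k=N\}$, so that $|V|\le nN^d$.
Every $x\ge0$ with $\|x\|_\infty=1$ has a point $v\in V$ with $x\le v\le x+\one/N$.
By Lemma~\ref{lem:grid} and homogeneity, $\rho\le\mu_V\le\rho+\omega(1/N)\|x\|_1$.
For any $r'>r$, the same lemma gives a model with
\[
e^{-r'}\rho\le\phi\le e^{r'}\big(\rho+\omega(1/N)\|x\|_1\big).
\]
Taking $r'$ close to $r$ proves (a).

\emph{Part (b), upper bounds.}
For $1$-Lipschitz targets we can take $B=1$, and $\omega(h)\le nh$.
The choice $N=\lceil2n/\eps\rceil$ with $p$ large uses $O(\eps^{-d})$ channels.
The choice $N=\lceil\eps^{-1}\log(1/\eps)\rceil$ makes $\omega(1/N)=o(\eps)$.
It therefore allows $r=(1-o(1))\eps$, that is, $p=(d+o(1))\log(1/\eps)/(2\eps)$.

\emph{Part (b), lower bounds.}
Put $h=30\eps$, let $h\le\gamma\le1/n$, and set $N=\lfloor\gamma/h\rfloor+1$ and $K=N^d$.
List the points $(1,h\nu)$, with $\nu\in\{0,\dots,N-1\}^d$, as $v_1,\dots,v_K$ in order of increasing $\sum_i\nu_i$.
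Define
\[
\rho_k(x)=\min_{j\le k}\ \max\Big\{x_1,\ \max_{i\ge2}\big((1-(v_j)_i)\,x_1+x_i\big)\Big\}.
\]
All coefficients lie in $[0,1]$, so $\rho_k$ is increasing, homogeneous and $1$-Lipschitz.
As in Appendix~\ref{app:rate}, $\rho_l(v_k)=1$ for $l\ge k$ and $\rho_{k-1}(v_k)\ge1+h$, and linear interpolation in $y$ gives an admissible target.
Since $\|v_k\|_1\le1+n\gamma$, the bound \eqref{eq:additive} implies \eqref{eq:tests} with $\delta=\log(1+h)$ and with $\eps$ replaced by
\[
\eps'=-\log\big(1-(1+n\gamma)\eps\big).
\]
For small $\eps$ we have $\delta>14\eps'$.

With $\gamma=1/n$, \eqref{eq:lb3} forces $C\ge K\ge(30n\eps)^{-d}$.
With $\gamma=1/\log(1/\eps)$, we have $\eps'=(1+o(1))\eps$ and $\log K=(d+o(1))\log(1/\eps)$.
Since $\delta>5\eps'$, \eqref{eq:lb2} gives $\log K\le5p\eps'\le p\delta$.
Then \eqref{eq:lb1} gives $e^{-2p\eps'}\le2/K$, so $p\ge(d+o(1))\log(1/\eps)/(2\eps)$.
\end{proof}

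\begin{proof}[Proof of Proposition~\ref{prop:discontinuous}]
The average $\bar\rho(x,y)=\eta^{-1}\int_y^{y+\eta}\rho^\eta(x,\tau)\,\mathrm d\tau$ has properties (i) and (ii).
It is finite, continuous in $y$, and positive for $x\ne0$, so it lies in $\mathcal R$.
Moreover $\rho^\eta(x,y+\eta)\le\bar\rho(x,y)\le\rho^\eta(x,y)$.
Any model with $\err(\phi,\bar\rho)\le\eps$ has the stated property, and one exists because $\eps>E(C,p)$.
\end{proof}

\subsection{Proofs for input-gated networks}\label{app:gated}

Give a pair $(x,y)\in(0,\infty)^n\times Y$ the $n+1$ coordinates $u=(x_1,\dots,x_n,-y)$.
Let $A$ and $B$ be finite sets of such pairs.
A \emph{budget} for $(A,B)$ is a vector $\beta$ of $n+1$ non-negative integers with two properties:
\begin{itemize}
\item if $\beta_i\ge1$, coordinate $i$ takes at most $2^{\beta_i}$ values on $A\cup B$;
\item for all $u\in A$ and $u'\in B$, there is an $i$ with $\beta_i\ge1$ and $u_i<u'_i$.
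\end{itemize}

\begin{lemma}\label{lem:separate}
Let $\beta$ be a budget for $(A,B)$, and put $T=\prod_i(\beta_i+1)$.
For every $p>0$ there is an input-gated model of sharpness $p$ with $\phi^p\le T$ on $A$ and $\phi^{-p}\le T$ on $B$.
It has at most $\sum_i\beta_i$ bias-free layers, with two groups of two units per output, and each $\chi_c$ is affine.
\end{lemma}

\begin{proof}
We use induction on $\sum_i\beta_i$, counting a single gated input as a model with no layers.
If $A$ or $B$ is empty, $x_1$ times a large or small constant gate suffices.
Otherwise some $\beta_i\ge1$.
Split the values of coordinate $i$ into a lower and an upper part, each of size at most $2^{\beta_i-1}$.
Write $A=A_0\cup A_1$ and $B=B_0\cup B_1$ accordingly, with $0$ for the lower part, and put $T'=T/(\beta_i+1)$.

We construct a model $\phi_{jk}$ for each pair $(A_j,B_k)$, and write $F_{jk}=\phi_{jk}^p$.
\begin{itemize}
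\item The pairs $(A_0,B_0)$ and $(A_1,B_1)$ have budget $\beta-e_i$. If $\beta_i=1$, this holds because coordinate $i$ is constant on each part. Induction gives $\phi_{00}$ and $\phi_{11}$ with bound $\beta_iT'$.
\item For $u\in A_1$ and $u'\in B_0$ we have $u_i>u_i'$, so $\beta_i$ can be replaced by $0$. Induction gives $\phi_{10}$ with bound $T'$.
\item For $(A_0,B_1)$, a single gated input achieves the bound $1$. We may assume both sets are non-empty. If $i\le n$, use $x_i/\tau$ with $\tau$ between the two parts. If $i=n+1$, all thresholds in $A_0$ exceed all those in $B_1$. Use $\softplus(-S(y-\tau))\,x_1$ with $\tau$ strictly between them and $S$ large.
\end{itemize}
A layer passes a value on unchanged when all four units copy it, so the four models can be run in parallel to a common depth.
Add one layer,
\[
\phi=M_{-p}\big(M_p(\phi_{00},\phi_{01}),\,M_p(\phi_{10},\phi_{11})\big).
\]
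The normalising factors cancel, leaving
\[
\phi^{-p}=\frac1{F_{00}+F_{01}}+\frac1{F_{10}+F_{11}}.
\]
It follows that
\begin{align*}
\phi^p&\le F_{00}+F_{01}\le\beta_iT'+1&&\text{on }A_0,&
\phi^{-p}&\le F_{00}^{-1}+F_{10}^{-1}\le\beta_iT'+T'&&\text{on }B_0,\\
\phi^p&\le F_{10}+F_{11}\le T'+\beta_iT'&&\text{on }A_1,&
\phi^{-p}&\le F_{01}^{-1}+F_{11}^{-1}\le1+\beta_iT'&&\text{on }B_1.
\end{align*}
Each bound is at most $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gated}]
\emph{Part (a).}
Put $\delta=\eps/4$.
If $x\in X_L$ and $\rho(x,y)=1$ for some $y\in Y$, then $\min x\le1/\rho(\one,y)\le\max x$.
Hence every $\log x_i$ lies in
\[
[-L-\log\rho(\one,y_0),\ L-\log\rho(\one,y_1)],
\]
an interval of length $2L+W$.
Extend it by $2\delta$ at each end, and let $Q$ be the set of points whose logarithmic coordinates are multiples of $\delta$ in the extended interval.
Each coordinate takes at most $2^m$ values on $Q$.

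For each $z\in Q$, put $(z,y)$ in $A$ for the least $y\in Y$ with $\rho(z,y)\le1$, if there is one.
Put $(z,y)$ in $B$ for the greatest $y\in Y$ with $\rho(z,y)\ge e^\delta$, if there is one.
These extrema are attained by continuity.
The function $\rho$ is increasing in all $n+1$ coordinates and is larger on $B$ than on $A$.
Thus any $u\in A$ and $u'\in B$ have $u_i<u'_i$ for some $i$.
Since $|A\cup B|\le2^{nm+1}$, the vector $(m,\dots,m,nm+1)$ is a budget.
Lemma~\ref{lem:separate} gives a model $\phi$ with at most $2nm+1$ layers and
\[
T=(m+1)^n(nm+2)\le(m+1)^{2n},\qquad\text{so that}\qquad T^{1/p}\le e^{\eps/2}.
\]

Fix $x\in X_L$ and $y\in Y$, and scale $x$ so that $\rho(x,y)=1$.
Choose $z\in Q$ with $e^{-\delta}x\le z\le x$.
Then $\rho(z,y)\le1$, so $(z,y')\in A$ for some $y'\le y$, and
\[
\phi(x,y)\le e^\delta\phi(z,y')\le e^{\delta}T^{1/p}\le e^\eps.
\]
Next choose $z\in Q$ with $e^\delta x\le z\le e^{2\delta}x$.
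Then $\rho(z,y)\ge e^\delta$, so $(z,y')\in B$ for some $y'\ge y$, and
\[
\phi(x,y)\ge e^{-2\delta}\phi(z,y')\ge e^{-2\delta}T^{-1/p}\ge e^{-\eps}.
\]

\emph{Part (b).}
Fix $y$ and put $q=\max\{p,1\}$.
Consider the non-negative functions $h$ on $(0,\infty)^n$ for which $z\mapsto h(z^{1/q})^q$ is concave.
Every gated input has this property.
It is preserved by $(h_j)_j\mapsto(\sum_jw_jh_j^r)^{1/r}$ for non-negative weights and $0\ne r\le q$, because weighted power means of order $r/q\le1$ are concave and increasing.
Linear units and the means $M_{\pm p}$ are the cases $r=1$ and $r=\pm p$.
Therefore $H(z)=\phi(z^{1/q},y)^q$ is concave.
It is also homogeneous of degree one, and hence superadditive.

Put $\kappa=e^{-qL}$, $z=(1,\kappa,\dots,\kappa)$ and $z'=(\kappa,1,\dots,1)$.
The $q$-th roots of $z$, $z'$ and $\one$ lie in $X_L$, and the target equals $1$ at each of them.
Thus
\[
2e^{-q\eps}\le H(z)+H(z')\le H(z+z')=(1+\kappa)H(\one)\le(1+e^{-L})e^{q\eps}.
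\]
Taking logarithms gives the claim.
\end{proof}

\end{document}
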